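# Transferability of Min-Sliced Transport Plans via Quantile Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliced transport plan matches two distributions by sorting them along a scalar function, called a slicer. Liu, Akbari, Díaz Martín, NaderiAlizadeh and Kolouri studied a randomly smoothed cost for such plans. Their main theorem says that this cost recovers the unsmoothed one as the noise vanishes, and that its optimal slicers transfer between nearby pairs of distributions. We give a short, elementary proof of both statements. The point at a given level of a sorted distribution is determined by two strict inequalities. These inequalities force the point to converge in both limits, so bounded convergence applies and no limit of transport plans has to be extracted or identified. The proof allows countably infinite compact sample spaces, and it removes the injectivity hypothesis from the original proof of the vanishing-noise limit.

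## 1 Introduction

Optimal transport (OT) is a standard way to match the samples of two distributions, but exact solvers are expensive [9]. Slicing lowers the cost by mapping the data to the real line, where transport amounts to sorting [10]. A recent line of work carries the sorted matching back to the original space. The resulting plans are then averaged over slices [7, 11] or optimized over them [3, 8].

An optimized slicer is most useful if it can be reused. Liu et al. [6, Theorem 3.4] justify this reuse with a *transferability theorem* for a smoothed objective $J_\eta$. Their proof, the only one we know, works with couplings. Three Wasserstein inequalities give convergence of the projected plans. A weakly convergent subsequence of lifted plans is extracted, and its limit is identified by projecting it and invoking uniqueness of the lift. This is done once for vanishing noise and once for moving data, after which Berge's maximum theorem [1] is applied.

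Several other works study lifted plans. For linear slicers, their weak convergence is treated in [7, Appendix B]. Tanguy et al. [12] show that a related discrepancy for general measures is lower semicontinuous but not continuous. Díaz Martín et al. [4] break ties by the ambient cost and characterize the slicers that recover $\mathrm{OT}_1$ exactly.

In this work we follow a single point, the one at level $u\in(0,1)$ of a sorted distribution. Both limits then become pointwise statements about one marginal at a time. The ingredients are classical. Pointwise convergence of quantiles underlies Skorokhod's representation on the line [2, Theorem 25.6], and our continuity argument adapts that proof. The link between small perturbations and lexicographic tie-breaking is familiar from symbolic perturbation [5]. Quantile selectors of empirical measures, with the resulting cost formula, also appear in [6, Proposition B.7], where they serve a mini-batch estimate. Our contribution is to observe that they suffice for the main theorem.

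**Contributions.**

1. A self-contained proof of both parts of [6, Theorem 3.4] that uses no compactness or convergence of couplings (Appendix A, Steps 1–4).
2. The value of the vanishing-noise limit for every slicer, injective or not, from the same argument.
3. Two short supplements: an explicit transfer radius on finite spaces at every noise level, and an example showing that the radius cannot be uniform in the data.

## 2 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is nonempty, compact and at most countable. It may have accumulation points. We fix $p\in[1,\infty)$ and a metric $c$ inducing the usual topology of $\mathcal X$. This includes the choice $c(x,y)=\|x-y\|_p$ made in the proofs of [6].

**Definition 2.1 (Optimal transport).** For probability measures $\mu,\nu\in\mathcal P(\mathcal X)$, let $\Gamma(\mu,\nu)$ be the set of their couplings, and put
$$\mathrm{OT}_p^p(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int c^p\,d\gamma .$$

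### 2.1 Sliced Transportation Plans

Let $U$ be uniform on $(0,1)$. The quantile function of $\alpha\in\mathcal P(\mathbb R)$ is the nondecreasing function $Q_\alpha$, unique up to null sets, for which $Q_\alpha(U)$ has law $\alpha$. Given a slicer $g:\mathcal X\to\mathbb R$, the one-dimensional optimal plan $\sigma_g$ is the law of $(Q_{g_\#\mu}(U),Q_{g_\#\nu}(U))$. For $p=1$ other optimal plans may exist, and this monotone one is the plan used in [6].

**Definition 2.2 (Sliced transportation plan).** A *lift* of $\sigma_g$ is a coupling $\gamma\in\Gamma(\mu,\nu)$ with $(g,g)_\#\gamma=\sigma_g$. If there is exactly one lift $\gamma_g$, put
$$\mathrm{STP}_p^p(\mu,\nu;g):=\int c^p\,d\gamma_g .$$

A lift always exists (Appendix A, Step 1). For injective $g$ it is unique, since it must give $(x,y)$ the mass that $\sigma_g$ gives $(g(x),g(y))$.

## 3 Method and Theoretical Results

### 3.1 Transferability

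We first recall the model of [6].

**Definition 3.1 (Perturbed slicers).** Let $Z$ be a centered symmetric Laplace vector in $\mathbb R^d$ with positive definite covariance $\Sigma$. The perturbation of $f:\mathcal X\to\mathbb R$ at scale $\eta>0$ is $f+\eta\langle Z,\cdot\rangle$.

The proof of the theorem uses only that $Z$ has a density.

**Assumption 3.2.** For fixed $L,M>0$, the class of slicers is
$$\mathcal F=\{f:\mathcal X\to\mathbb R\ :\ \mathrm{Lip}(f)\le L,\ \|f\|_\infty\le M\}.$$

**Definition 3.3 (Smoothed objective).** Put
$$J_\eta(\mu,\nu;f):=\mathbb E_Z\,\mathrm{STP}_p^p\big(\mu,\nu;f+\eta\langle Z,\cdot\rangle\big),\qquad \mathcal S_\eta(\mu,\nu):=\operatorname*{arg\,min}_{f\in\mathcal F}J_\eta(\mu,\nu;f).$$
Equivalently, $J_\eta$ is the cost of the expected lifted plan.

**Theorem 3.4 (Properties; [6, Theorem 3.4]).**

1. *Let $\mu,\nu\in\mathcal P(\mathcal X)$ and $f\in\mathcal F$. Then $\lim_{\eta\downarrow0}J_\eta(\mu,\nu;f)$ exists, and it equals $\mathrm{STP}_p^p(\mu,\nu;f)$ whenever the latter is defined.*
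2. *Let $\eta,\varepsilon>0$ and $\mu_2,\nu_2\in\mathcal P(\mathcal X)$. There is $\tau>0$ with the following property. If $\mu_1,\nu_1\in\mathcal P(\mathcal X)$ satisfy*
$$\mathrm{OT}_p(\mu_1,\mu_2)+\mathrm{OT}_p(\nu_1,\nu_2)<\tau,$$
*then each $f_1^\star\in\mathcal S_\eta(\mu_1,\nu_1)$ satisfies $\|f_1^\star-f_2^\star\|_\infty<\varepsilon$ for some $f_2^\star\in\mathcal S_\eta(\mu_2,\nu_2)$.*

Part 1 is proved in [6, Proposition A.7] for injective $f$. In part 2, the pair $(\mu_2,\nu_2)$ is fixed before $\tau$ is chosen, exactly as in the proof in [6]. Appendix A.2 shows that this order of quantifiers is necessary.

### 3.2 Quantile Selectors

Sort $\mathcal X$ by a total order $\preceq$ and lay the atoms of $\mu$ along $(0,1)$. The atom $x$ that covers the level $u$ is characterized by
$$\mu\{a:a\preceq x\}>u\qquad\text{and}\qquad\mu\{a:a\succeq x\}>1-u. \tag{$*$}$$
The sliced plan pairs the atoms of $\mu$ and $\nu$ that cover the same level.

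As the noise vanishes, every comparison between two points eventually stops changing. Since $(*)$ is strict, the selected atom eventually stops changing too, which gives part 1. When the data move, we combine $(*)$ with the fact that two sets whose probabilities sum to more than one must meet. This traps the new selected atom near the old one. Hence $J_\eta$ is continuous, which gives part 2.

The table compares the two proofs.

| Task | Proof in [6] | Proof here |
|---|---|---|
| Convergence of projected plans | Three Wasserstein inequalities | Not needed |
| Limits of lifted plans | Weak compactness of $\mathcal P(\mathcal X^2)$, then identification of the limit | Not needed |
| Vanishing noise | Both rows above, with $f$ injective | Fatou's lemma in $(*)$, for any $f$ |
| Continuity of $J_\eta$ | The first two rows again | Two sets must meet, by $(*)$ |

We keep from [6] the hyperplane argument for injectivity and the use of compactness of $\mathcal F$. Our last step is the usual direct proof of the needed case of Berge's theorem. The substantive simplification lies in the two limits.

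## 4 Conclusion

Both properties of the smoothed min-STP objective follow from pointwise convergence of the sorted points. This view also shows what the noise does. At a positive scale it prevents ties, and as it vanishes it becomes a random rule for breaking them.

## Appendix A: Transferability

Steps 1–4 are the whole proof of Theorem 3.4. Beyond basic facts about compact spaces, they use Markov's inequality, Fatou's lemma, bounded convergence and the Arzelà–Ascoli theorem.

**1. The cost as an integral over levels.**

Let $\preceq$ be a total order on $\mathcal X$ and let $\mu\in\mathcal P(\mathcal X)$. A point $x$ satisfies $(*)$ exactly when $u$ lies in the open interval
$$\big(\mu\{a:a\prec x\},\ \mu\{a:a\preceq x\}\big).$$
These intervals are disjoint and arranged in the order $\preceq$, and their lengths $\mu\{x\}$ sum to one. So for almost every $u$ exactly one point satisfies $(*)$. Call it $q_\mu^{\preceq}(u)$. The *selector* $q_\mu^\preceq$ is nondecreasing, and $q_\mu^\preceq(U)$ has law $\mu$.

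If $g$ is nondecreasing for $\preceq$, then $g\circ q_\mu^\preceq$ is nondecreasing with law $g_\#\mu$, so it equals $Q_{g_\#\mu}$ almost everywhere. The same holds for $\nu$. Thus the law of $(q_\mu^\preceq(U),q_\nu^\preceq(U))$ is a lift of $\sigma_g$, and whenever the lift is unique,
$$\mathrm{STP}_p^p(\mu,\nu;g)=\int_0^1c\big(q_\mu^\preceq(u),q_\nu^\preceq(u)\big)^p\,du. \tag{1}$$

An injective $g$ orders $\mathcal X$ by its values, and we write $q_\mu^g$ for the corresponding selector. For fixed $f$ and $\eta>0$, the slicer $g=f+\eta\langle Z,\cdot\rangle$ is almost surely injective. Indeed, a tie between two distinct points confines $Z$ to a hyperplane, and there are countably many pairs. Hence
$$J_\eta(\mu,\nu;f)=\mathbb E_Z\int_0^1c\big(q_\mu^g(u),q_\nu^g(u)\big)^p\,du. \tag{2}$$

For every random order used here, the masses in $(*)$ are countable sums of Borel functions of $Z$, so the selectors are measurable in $(Z,u)$. The function $c^p$ is bounded and continuous. To pass to a limit in (2), it therefore suffices that the selectors converge for almost every $(Z,u)$. Each argument below involves countably many slicers and measures, so we may fix $(Z,u)$ at which all the orders and selectors are defined.

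**2. Vanishing noise.**

*Proof of Theorem 3.4(1).* Let $0<\eta_n\to0$ and $g_n=f+\eta_n\langle Z,\cdot\rangle$. Let $\preceq$ sort $\mathcal X$ by $f$ and break ties by $\langle Z,\cdot\rangle$, which is almost surely injective. If $a\preceq b$, then $g_n(a)\le g_n(b)$ for all large $n$. So for $x=q_\mu^\preceq(u)$, Fatou's lemma gives
$$\liminf_n\mu\{g_n\le g_n(x)\}\ge\mu\{a:a\preceq x\}>u,$$
$$\liminf_n\mu\{g_n\ge g_n(x)\}\ge\mu\{a:a\succeq x\}>1-u.$$
By $(*)$, $q_\mu^{g_n}(u)=x$ for all large $n$. The same argument applies to $\nu$, so (2) yields
$$\lim_{\eta\downarrow0}J_\eta(\mu,\nu;f)=\mathbb E_Z\int_0^1c\big(q_\mu^\preceq(u),q_\nu^\preceq(u)\big)^p\,du.$$
Since $f$ is nondecreasing for $\preceq$, (1) shows that the inner integral equals $\mathrm{STP}_p^p(\mu,\nu;f)$ whenever that is defined. ∎

**3. Continuity of $J_\eta$.**

**Proposition A.1.** *Fix $\eta>0$. If $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\mathrm{OT}_p$, and $f_n\to f$ uniformly in $\mathcal F$, then $J_\eta(\mu_n,\nu_n;f_n)\to J_\eta(\mu,\nu;f)$.*

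*Proof.* We use the standard fact that $\liminf_n\mu_n(G)\ge\mu(G)$ for open $G\subset\mathcal X$. (For finite $A\subset G$, choose $r>0$ so that $G$ contains the $r$-neighborhood of $A$. Markov's inequality gives $\mu_n(G)\ge\mu(A)-r^{-p}\,\mathrm{OT}_p^p(\mu_n,\mu)$. Let $n\to\infty$, then let $A$ increase to $G$.)

Put
$$g=f+\eta\langle Z,\cdot\rangle,\qquad g_n=f_n+\eta\langle Z,\cdot\rangle,\qquad x=q_\mu^g(u),\qquad x_n=q_{\mu_n}^{g_n}(u),$$
and let $\delta>0$. By $(*)$, the open set $\{g<g(x)+\delta\}$ has $\mu$-mass greater than $u$, hence $\mu_n$-mass greater than $u$ for large $n$. Also by $(*)$, the set $\{g_n\ge g_n(x_n)\}$ has $\mu_n$-mass greater than $1-u$. The two sets therefore share a point $a$, and
$$g(x_n)\le g(a)+2\|f_n-f\|_\infty<g(x)+\delta+2\|f_n-f\|_\infty .$$
In the same way, $\{g>g(x)-\delta\}$ meets $\{g_n\le g_n(x_n)\}$ for large $n$, which gives
$$g(x_n)>g(x)-\delta-2\|f_n-f\|_\infty .$$
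Thus $g(x_n)\to g(x)$. Since $g$ is a continuous injection on a compact space, $x_n\to x$. The selectors of $\nu_n$ converge likewise, and (2) gives the claim. ∎

**4. Transfer of minimizers.**

*Proof of Theorem 3.4(2).* The class $\mathcal F$ is closed, bounded and equicontinuous, so it is compact in $\|\cdot\|_\infty$ by Arzelà–Ascoli. By Proposition A.1, minimizers exist.

Suppose that no $\tau$ works. Then there are pairs $(\mu_n',\nu_n')\to(\mu_2,\nu_2)$ and slicers $f_n\in\mathcal S_\eta(\mu_n',\nu_n')$ at distance at least $\varepsilon$ from $\mathcal S_\eta(\mu_2,\nu_2)$. Pass to a subsequence with $f_n\to f\in\mathcal F$. For each $h\in\mathcal F$, Proposition A.1 gives
$$J_\eta(\mu_2,\nu_2;f)=\lim_nJ_\eta(\mu_n',\nu_n';f_n)\le\lim_nJ_\eta(\mu_n',\nu_n';h)=J_\eta(\mu_2,\nu_2;h).$$
So $f\in\mathcal S_\eta(\mu_2,\nu_2)$, and therefore $\|f_n-f\|_\infty\ge\varepsilon$ for all $n$. This contradicts $f_n\to f$. ∎

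### A.1 Quantitative $\varepsilon$–$\tau$ control

This subsection and the next are not needed for Theorem 3.4.

Suppose that $\mathcal X$ is finite, with $N\ge2$ points, diameter $D$, and least distance $\rho$ between distinct points. For $p=2$ and $\Sigma=2I_d$, the estimate in [6, Appendix A.1] carries an additive error $2D^2\delta$, where $\delta>\binom N2(1-e^{-L/\eta})$. Formula (2) gives an estimate with no additive error and no dependence on the noise.

**Proposition A.2.** *Let $K=(N-1)(D/\rho)^p$. For all $\eta>0$, $f\in\mathcal F$ and $\mu_i,\nu_i\in\mathcal P(\mathcal X)$,*
$$|J_\eta(\mu_1,\nu_1;f)-J_\eta(\mu_2,\nu_2;f)|\le K\big(\mathrm{OT}_p^p(\mu_1,\mu_2)+\mathrm{OT}_p^p(\nu_1,\nu_2)\big).$$

*Proof.* Fix an order, and let $A_k$ consist of its first $k$ points. Every coupling of $\mu_1$ and $\mu_2$ moves mass at least $|\mu_1(A_k)-\mu_2(A_k)|$ over a distance at least $\rho$. Hence
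$$|\mu_1(A_k)-\mu_2(A_k)|\le\rho^{-p}\,\mathrm{OT}_p^p(\mu_1,\mu_2).$$
The two selectors can differ at $u$ only if $u$ lies between $\mu_1(A_k)$ and $\mu_2(A_k)$ for some $1\le k<N$. They thus differ on a set of length at most $(N-1)\rho^{-p}\,\mathrm{OT}_p^p(\mu_1,\mu_2)$. The same argument applies to $\nu_1,\nu_2$, and the integrand in (2) takes values in $[0,D^p]$. ∎

The margin argument of [6] now gives a radius. Write $J^{(i)}=J_\eta(\mu_i,\nu_i;\cdot)$, and consider the slicers at distance at least $\varepsilon$ from $\mathcal S_\eta(\mu_2,\nu_2)$. If there are none, every $\tau$ works. Otherwise they form a compact set, on which $J^{(2)}-\min_{\mathcal F} J^{(2)}$ has a minimum $m>0$. Then
$$\tau=\big(m/(2K)\big)^{1/p}$$
works. Indeed, within this radius $\|J^{(1)}-J^{(2)}\|_\infty<m/2$, so every minimizer $f_1^\star$ of $J^{(1)}$ satisfies $J^{(2)}(f_1^\star)<\min_{\mathcal F} J^{(2)}+m$.

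### A.2 The order of the quantifiers

**Proposition A.3.** *In Theorem 3.4(2), one cannot in general fix $(\mu_1,\nu_1)$ and choose a single $\tau$ that works for all $(\mu_2,\nu_2)$. In particular, $\tau$ cannot be uniform in all four measures.*

*Proof.* Take $\mathcal X=\{-1,0,1\}$, $c(x,y)=|x-y|$, $p=2$, $L=M=1$, and any $\eta>0$. For $\mu_1=\nu_1=\delta_0$ every slicer is optimal, including $f_1^\star(x)=|x|$. For $0<t<1/2$, let
$$\mu_2=(1-t)\delta_0+t\delta_{-1},\qquad\nu_2=(1-t)\delta_0+t\delta_1 .$$
Then $\mathrm{OT}_2(\mu_1,\mu_2)+\mathrm{OT}_2(\nu_1,\nu_2)=2\sqrt t$.

For this second pair, the integral in (1) equals $2t$ if $0$ is the middle point of the order, and $4t$ otherwise. Therefore
$$J_\eta(\mu_2,\nu_2;f)=2t+2t\,\mathbb P\Big[\big(f(1)-f(0)+\eta Z\big)\big(f(0)-f(-1)+\eta Z\big)<0\Big].$$
The Laplace density is positive everywhere, so the minimizers are exactly the $f\in\mathcal F$ with $f(1)-2f(0)+f(-1)=0$. This second difference equals $2$ for $f_1^\star$. Every minimizer $f_2^\star$ thus satisfies $\|f_1^\star-f_2^\star\|_\infty\ge1/2$, however small $t$ is. ∎
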